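\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\hmu}{\hat{\mu}}
\DeclareMathOperator{\tr}{tr}

\title{Mean Estimation without a Variance,\\ in Every Direction at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the mean $\mu$ of a random vector $X\in\R^d$ from $n$ samples when the error in each direction is measured against the tails in that same direction. For $\alpha\in(0,1]$, we seek the smallest $r$ for which an estimator that knows nothing about the distribution can guarantee
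\[
\forall v\in\R^d:\quad \abs{\ip{\hmu-\mu}{v}}\le r\cdot\big(\E\abs{\ip{X-\mu}{v}}^{1+\alpha}\big)^{\frac1{1+\alpha}}.
\]
For $\alpha=1$ and constant confidence, the empirical mean is optimal at every sample size. For $\alpha<1$ the right-hand side is an unknown non-Euclidean norm, and we show that the optimal radius drops by a power of $d$ when $n$ is of order $d$:
\[
r\asymp_\alpha \frac{d^{\frac1{1+\alpha}}}{n^{\frac\alpha{1+\alpha}}}\quad\text{for } n\le 0.99\,d,
\qquad\qquad
r\asymp\Big(\frac dn\Big)^{\frac\alpha{1+\alpha}}\quad\text{for } n\ge \frac{Cd}\alpha .
\]
In the second regime a polynomial-time, affine-equivariant estimator attains the rate, with optimal dependence on the failure probability $\delta$. With different tuning, it satisfies a guarantee that mentions no moment at all: for every distribution with a mean, its error equals $\E[\phi(X)(X-\mu)]$ for a function $\phi$ with $\abs\phi=O(1)$ and $\E\phi^2=O(d\log(d/\delta)/n)$. This covers all $\alpha$ simultaneously, and we prove that the logarithm is then necessary.
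\end{abstract}

\section{Introduction}

Cherapanamjeri, Tripuraneni, Bartlett and Jordan \cite{CTBJ} determined how accurately a mean can be estimated under a weak moment condition. Writing
\[
\sigma_\alpha(v)=\big(\E\abs{\ip{X-\mu}{v}}^{1+\alpha}\big)^{1/(1+\alpha)}\in[0,\infty],
\]
their condition is
\begin{equation}
\sigma_\alpha(v)\le\norm v\quad\text{for all } v\in\R^d, \tag{MC}
\end{equation}
and the optimal Euclidean error is of order
\[
\sqrt{\frac dn}+\Big(\frac{d+\log 1/\delta}{n}\Big)^{\frac\alpha{1+\alpha}}.
\]
This treats every direction as if it were the heaviest one. We ask what remains true if the Euclidean norm is removed from both the hypothesis and the conclusion.

\begin{problem}\label{prob}
Let $X_1,\dots,X_n$ be i.i.d.\ from an unknown distribution $\cD$ over $\R^d$ with mean $\mu$. Call a point $x$ \emph{$(\alpha,r)$-accurate} if
\[
\abs{\ip{x-\mu}{v}}\le r\,\sigma_\alpha(v)\quad\text{for all } v\in\R^d.
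\]
Find the infimum $r^*_\alpha(n,d,\delta)$ of the radii $r$ for which some estimator is $(\alpha,r)$-accurate with probability at least $1-\delta$ under every $\cD$.
\end{problem}

When $\alpha=1$, the function $\sigma_1$ is Euclidean after a change of variables, and Problem~\ref{prob} is estimation in Mahalanobis distance. The empirical mean has radius $\sqrt{d/(n\delta)}$ for all $n$ and $d$. Only small $\delta$ presents a difficulty, and this case was studied by Chen and Cherapanamjeri \cite{CC}.

When $\alpha<1$, the problem is already nontrivial for $\delta=1/4$, for three reasons. First, $\sigma_\alpha$ need not be close to Euclidean. If $X$ is uniform on the points $\pm d^{1/(1+\alpha)}e_j$, it is the $\ell_{1+\alpha}$ norm, so applying \cite{CTBJ} after the best change of variables loses a factor $d^{(1-\alpha)/(2+2\alpha)}$. The hard instances of \cite{CTBJ} themselves have this shape. Second, $\sigma_\alpha$ cannot be learned, since it may be determined by events too rare to be sampled. Third, the empirical mean is poor. If each $e_j$ has mass $1/(2nd)$ and the remaining mass is at the origin, then with probability more than $1/3$ some $e_j$ is observed, and the relative error in that direction is at least $\frac14 d^{1/(1+\alpha)}n^{-\alpha/(1+\alpha)}$.

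This leaves two questions. Can the rate $(d/n)^{\alpha/(1+\alpha)}$ be attained in every direction at once, and efficiently? And what becomes of the change of regime at $n\asymp d$ found in \cite{CTBJ}? Our first theorem answers the first question. Throughout, $C$ denotes a universal constant that may change between occurrences, and
\[
D=d+1,\qquad L=\frac{\log(D/\delta)}{\log D}=1+\frac{\log1/\delta}{\log D}.
\]

\begin{theorem}\label{thm:ub}
Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $n\ge CdL/\alpha$. There is a polynomial-time, affine-equivariant estimator which, for every distribution with a mean, satisfies with probability at least $1-\delta$:
\[
\forall v\in\R^d:\quad\abs{\ip{\hmu-\mu}{v}}\le C\Big(\frac{dL}{n}\Big)^{\frac\alpha{1+\alpha}}\sigma_\alpha(v).
\]
\end{theorem}

The estimator divides half of the data into buckets, lets the buckets vote on which points of the other half to discard, and averages the rest. Its only parameter is the number of buckets. With about $\log(D/\delta)$ buckets, it no longer needs $\alpha$.

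\begin{theorem}\label{thm:free}
Let $\delta\in(0,1)$ and $n\ge Cd\log(D/\delta)$. There is a polynomial-time, affine-equivariant estimator with the following property. For every distribution with a mean, with probability at least $1-\delta$ there is a function $\phi:\R^d\to\R$ such that
\[
\hmu-\mu=\E_{X\sim\cD}[\phi(X)(X-\mu)],\qquad\abs\phi\le C,\qquad\E_{X\sim\cD}[\phi(X)^2]\le\frac{Cd\log(D/\delta)}n .
\]
On this event, $\hmu$ is $\big(\alpha,\,C(d\log(D/\delta)/n)^{\alpha/(1+\alpha)}\big)$-accurate for all $\alpha\in[0,1]$.
\end{theorem}

Both theorems are optimal, even among estimators that are randomized, inefficient and not equivariant.

\begin{theorem}\label{thm:lb}
Let $\alpha\in(0,1]$ and $\delta\in(0,1/4]$.
\begin{enumerate}
\item If $n\ge dL$, then $r^*_\alpha(n,d,\delta)\ge\frac1{64}(dL/n)^{\alpha/(1+\alpha)}$.
\item Let $n\ge d\log(D/\delta)$. If, under every distribution, an estimator is both $(0,r_0)$-accurate and $(\alpha,r)$-accurate with probability at least $1-\delta$, then
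\[
r\ge\frac1{90}\Big(\frac{d\log(D/\delta)}{n\log(8r_0+4)}\Big)^{\frac\alpha{1+\alpha}}.
\]
\end{enumerate}
\end{theorem}

Our last theorem answers the second question. With fewer samples than dimensions, no estimator improves on the poor rate of the empirical mean.

\begin{theorem}\label{thm:small}
Let $\alpha\in(0,1]$, $\epsilon\in(0,1)$ and $n\le(1-\epsilon)d$. Then
\[
\frac{\alpha^2\epsilon^2}{1024}\cdot\frac{d^{1/(1+\alpha)}}{n^{\alpha/(1+\alpha)}}\ \le\ r^*_\alpha(n,d,1/4)\ \le\ 8\cdot\frac{d^{1/(1+\alpha)}}{n^{\alpha/(1+\alpha)}}.
\]
The upper bound is attained by the empirical mean and holds for every $n$.
\end{theorem}

These results have several consequences.
\begin{itemize}
\item Under (MC), the two rates on either side of $n\asymp d$ agree at the boundary. Here they do not. For fixed $\alpha<1$ and $\delta=1/4$, the optimal radius is of order $d^{(1-\alpha)/(1+\alpha)}$ at $n=0.99d$ and of order one at $n=Cd/\alpha$. The drop vanishes when $\alpha=1$. We do not determine the radius between these two sample sizes, nor its dependence on $\delta$ when $n<CdL/\alpha$.
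\item For \emph{every} norm whose dual unit ball satisfies $\sigma_\alpha\le1$, the error in that norm is at most $C(dL/n)^{\alpha/(1+\alpha)}$. The algorithm is not given the norm, which may even be hard to evaluate. For the Euclidean norm and $\delta\ge D^{-O(1)}$, this recovers the large-sample rate of \cite{CTBJ} without semidefinite programming.
\item Theorem~\ref{thm:free} adapts to arbitrary tails, which may differ between directions. With $W=\ip{X-\mu}v$, it gives, for all $v$ and all $t\ge0$ at once,
\begin{equation}\label{eq:instance}
\abs{\ip{\hmu-\mu}v}\le C\,\E\big[\abs W\one\{\abs W>t\}\big]+C\sqrt{\frac{d\log(D/\delta)}n\,\E\big[W^2\one\{\abs W\le t\}\big]}.
\end{equation}
\item Under (MC), not knowing $\alpha$ does not affect the rate \cite{TLSJ}. In Problem~\ref{prob}, an estimator whose radius stays bounded down to $\alpha=0$ must lose a factor of order $(\log D)^{\alpha/(1+\alpha)}$ at each $\alpha>0$, and it need not lose more.
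\end{itemize}

The main obstacle for the upper bounds is that pruning by length, as in \cite{CTBJ}, requires a notion of length, and the problem supplies none. A sample ellipsoid is a natural substitute, but a single rare point can stretch it arbitrarily far. We analyze it in a coordinate system that depends on $\cD$ and is never computed: the one in which the \emph{square root} of a bucket's scatter matrix has expectation $I$. This normalization needs only a first moment. It shows that long vectors rarely survive the vote, and it also converts the sampling error into a reweighting $\phi$ of the distribution.

The small-sample lower bound must apply to estimators that are not equivariant. We hide many heavy-tailed coordinates as the noise in linear regressions that have no residual degrees of freedom. Every estimator then acts on all of this noise through a single vector of weights, chosen without seeing it.

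\section{Related Work}

The one-dimensional rate under $1+\alpha$ moments appears in \cite{DLLO}, and the Euclidean rate under (MC) in \cite{CTBJ}. Tajdini, Lee, Scarlett and Jamieson \cite{TLSJ} treat regression, and remove the need to know $\alpha$ by choosing the Euclidean pruning radius from the data. Estimation in a \emph{given} norm, and uniform estimation over function classes, are studied in \cite{LM19,Dep,OR,BM}. The VC argument of \cite{Dep} can be used to produce, for each $v$, a number that estimates $\ip\mu v$ with small relative error. These numbers are not linear in $v$, however, and the usual way of merging them into one point requires the norm. Aden-Ali et al.\ \cite{ACHLZ} show that under a covariance assumption, $\ell_p$ losses with $p>2$ require robust estimators even at constant confidence, and they use about $\min\{p,\log d\}$ buckets. Our bucket counts are analogous, although we have neither a covariance nor a coordinate system. In one dimension, bounds of the form \eqref{eq:instance} and their optimality are studied in \cite{DLSV}.

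Earlier guarantees that scale with the direction assume a variance. Lugosi and Mendelson \cite{LM20} obtain one under an additional moment equivalence. The closest work is \cite{CC}, which treats $\alpha=1$ and also allows adversarial corruption. It proves an upper bound of order $\sqrt{d\log(1/\delta)/n}$, using a median whose existence follows from Helly's theorem, and a lower bound smaller by $\sqrt{\log d}$. At $\alpha=1$, Theorem~\ref{thm:ub} meets that lower bound. Part 1 of Theorem~\ref{thm:lb} is an adaptation of the lower bounds in \cite{CC,CTBJ}.

We borrow several tools. Discarding or shrinking points of high leverage appears in \cite{DV,FW}, and the exchangeability bound for the leverage of a fresh point in \cite{FW,CLMMPS}. We make that bound hold with high probability using the forward and backward martingale argument of \cite{ACSZ}. Our coordinate system is a nuclear-norm version of Lewis's position \cite{Lewis}; see \cite{NPS} for Lewis-type bases in Schatten classes.

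\section{Algorithm}

The estimator has three stages.
\begin{enumerate}
\item Batching: Half of the data is split into $k$ buckets of size $m$. A bucket $\mathcal B$ defines the possibly degenerate ellipsoid
\[
\mathcal E(\mathcal B)=\Big\{\sum_{i\in\mathcal B}a_iX_i:\ \sum_i a_i=1,\ \sum_i a_i^2\le1\Big\}.
\]
\item Pruning: A point of the other half \emph{survives} if it lies in at least $k/2$ of these ellipsoids.
\item Averaging: The output is the mean of the survivors.
\end{enumerate}

\begin{algorithm}[H]
\caption{Pruning by Vote}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Points $X_1,\dots,X_n$, number of buckets $k$
\STATE $m\gets\lfloor n/(2k)\rfloor$ and $N\gets km$
\STATE Split $\{1,\dots,N\}$ into buckets $\mathcal B_1,\dots,\mathcal B_k$ of size $m$
\STATE $\mathcal C\gets\{i\in\{N+1,\dots,2N\}: X_i\in\mathcal E(\mathcal B_b)\text{ for at least }k/2\text{ values of }b\}$
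\STATE \textbf{Return}: $\hmu=\abs{\mathcal C}^{-1}\sum_{i\in\mathcal C}X_i$, or $X_1$ if $\mathcal C$ is empty
\end{algorithmic}
\end{algorithm}

Every step commutes with invertible affine maps. Membership in $\mathcal E(\mathcal B)$ is decided by the minimum-norm solution of a linear system, so one pseudoinverse per bucket suffices. For $m\ge d$, the total cost is $O(knd^2)$ arithmetic operations.

\section{Proof Overview}\label{sec:overview}

This section states the lemmas behind Theorems~\ref{thm:ub} and~\ref{thm:free}. They are proved in Appendices~\ref{app:aux}--\ref{app:avg} and combined in Appendix~\ref{app:main}. We fix a real parameter $q\ge2$ and assume $k\ge4q$ and $m\ge320D$.

Lift each point $x$ to $y=(1,x-\mu)$, and write $Y$ and $Y_i$ for the lifts of $X$ and $X_i$. We work in the linear span of the support of $Y$, whose dimension is at most $D$. If $S_b=\sum_{i\in\mathcal B_b}Y_iY_i^\top$, then $x\in\mathcal E(\mathcal B_b)$ exactly when $yy^\top\preceq S_b$. A point therefore survives when its lift belongs to
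\[
K=\{y: yy^\top\preceq S_b\text{ for at least }k/2\text{ values of }b\}.
\]
We write $S=\sum_{i\le m}Y_iY_i^\top$ for the matrix of a generic bucket. The symbols $\E_Y$ and $\P_Y$ refer to a fresh copy of $Y$, with the data held fixed. Applying an invertible linear map to all lifts does not change which points survive, so we may choose coordinates.

\begin{lemma}\label{lem:pos}
After an invertible linear map is applied to $Y$, we have $\E[S^{1/2}]=I$.
\end{lemma}

From now on we use these coordinates and their Euclidean norm. They give two substitutes for a moment assumption.

\begin{lemma}\label{lem:basic}
Let $\widetilde Y=Y/\max\{1,\norm Y\}$. Then $m\,\E[\widetilde Y\widetilde Y^\top]\preceq2I$, and in particular $m\,\P\{\norm Y>1\}\le2D$. Moreover, for each fixed $y\ne0$,
\[
\P\{y^\top(I+S)^{-1}y\le2\}\le3/\norm y .
\]
\end{lemma}

The next two lemmas describe the vote. The first says that it discards little mass, and does not depend on the coordinates.

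\begin{lemma}\label{lem:mass}
With probability at least $1-2e^{-Dk}$, we have $\P_Y\{Y\notin K\}\le80D/m$ and $\abs{\mathcal C}\ge N/2$.
\end{lemma}

The second says that the survivors have light tails. The vote raises the bound $3/\norm y$ of Lemma~\ref{lem:basic} to a power proportional to $k$, which turns a first moment into a $q$th moment. Put
\[
\tau=96\,D^{1/(8q)},\qquad K'=K\cap\{y:\norm y\le\tau\}.
\]

\begin{lemma}\label{lem:tails}
With probability at least $1-5D^{1-k/(32q)}$, every survivor has its lift in $K'$. With probability at least $1-D^{-k}$ over the buckets,
\begin{equation}\label{eq:tails}
m\,\E_Y\big[\max\{\norm Y^2,\norm Y^q\}\one\{Y\in K'\}\big]\le C^qD .
\end{equation}
\end{lemma}

\subsection{Analysis of the Average}

It remains to express the sampling error as a reweighting of $\cD$. Take an auxiliary bucket, independent of the data, and set $\xi_i=(S^+)^{1/2}Y_i$, where $S^+$ is the pseudoinverse. Then $\sum_i\xi_i\xi_i^\top\preceq I$ and $\sum_iY_i\xi_i^\top=S^{1/2}$. By Lemma~\ref{lem:pos} and exchangeability, every fixed vector $z$ satisfies
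\begin{equation}\label{eq:rep}
\frac zm=\frac1m\,\E[S^{1/2}]z=\E\big[Y_1\ip{\xi_1}z\big].
\end{equation}
Thus $z/m$ is the integral of $Y$ against an explicit weight. We measure this weight by the norm
\[
\norm z_\star=\Big(\frac13\sum_j\abs{z_j}^q+\frac13\,\E\Big[\Big(1+\frac{\tr S^{1/2}}D\Big)\sum_{i\le m}\abs{\ip{\xi_i}z}^q\Big]\Big)^{1/q}.
\]
The coordinate sum and the trace term are needed only to make $\phi$ bounded in Theorem~\ref{thm:free}. Since $\E\tr S^{1/2}\le D$ and $q\ge2$, we have $\norm z_\star\le\norm z$.

\begin{lemma}\label{lem:noise}
Condition on buckets for which \eqref{eq:tails} holds. Let $U=Y\one\{Y\in K'\}$, define $U_i$ likewise from $Y_i$, and put
\[
z=\frac1k\sum_{i=N+1}^{2N}(U_i-\E_YU).
\]
Then $\norm z_\star\le CD^{1/q}$ with probability at least $1-D^{-k/q}$.
\end{lemma}

The weight in \eqref{eq:rep} then has $L_q$ norm $O((D/m)^{1/q})$, and so does the indicator of the discarded set. H\"older's inequality with $q=(1+\alpha)/\alpha$ gives Theorem~\ref{thm:ub}. For Theorem~\ref{thm:free} we take $q$ of order $\log D$, truncate the weight, and apply \eqref{eq:rep} a second time to the small remainder.

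\section{Lower Bounds}

In this section $p=1+\alpha$ and $1/q=\alpha/(1+\alpha)$.

\subsection{Large Samples}

Fix $0<s\le n/(2d)$. For $\lambda\in[0,s]^d$, let $\cD_\lambda$ put mass $\lambda_j/n$ on $e_j$ and the remaining mass on $0$. Its mean is $\lambda/n$. We first show that an accurate estimate separates heavy atoms from light ones.

\begin{lemma}\label{lem:flag}
Let $\alpha\in[0,1]$, let $x$ be $(\alpha,r)$-accurate for $\cD_\lambda$, and let $F=\{j:x_j\ge s/(2n)\}$.
\begin{enumerate}
\item If $r<\frac1{16}(sd/n)^{1/q}$, then fewer than $d/8$ of the indices with $\lambda_j=s$ lie outside $F$.
\item If $\lambda_j=s/A$ with $A\ge4$, and $r<\frac18A^{1/p}(s/n)^{1/q}$, then $j\notin F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v=\sum_{j\in J}e_j$, the variable $\ip Xv$ is Bernoulli with mean $\rho=\sum_{j\in J}\lambda_j/n$, so $\sigma_\alpha(v)\le2\rho^{1/p}$. For the first claim, let $J$ be the set of indices in question and suppose $\abs J\ge d/8$. The error along $v$ is at least $\rho/2$, so $r\ge\rho^{1/q}/4\ge\frac1{16}(sd/n)^{1/q}$. For the second, $j\in F$ would give error at least $s/(4n)$ along $e_j$, while $\sigma_\alpha(e_j)\le2(s/(An))^{1/p}$.
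\end{proof}

Such a separation is possible only if heavy atoms are seen many times.

\begin{lemma}\label{lem:test}
Let $A\ge4$ and $\delta\le1/4$. For $H\subseteq[d]$, let $\P_H$ be the law of $n$ samples from $\cD_\lambda$, where $\lambda_j=s$ on $H$ and $\lambda_j=s/A$ elsewhere. Suppose that a set $F$ computed from the sample satisfies, for every $H$,
\[
\P_H\{F\subseteq H\text{ and }\abs{H\setminus F}<d/8\}\ge1-\delta.
\]
Then
\[
s\ge0.4,\qquad s\log A\ge0.15\log(1/\delta),\qquad s\log A\ge\tfrac18\log(d/7).
\]
\end{lemma}

\begin{proof}
Under $\P_{[d]}$ we have $\E\abs F\ge\frac34\cdot\frac78d$, so some $j$ lies in $F$ with probability at least $0.65$. Under $\P_{[d]\setminus\{j\}}$ the same event has probability at most $\delta$. The total variation distance between these laws is at most $s$, which gives the first inequality. The Kullback--Leibler divergence of the first law from the second is at most $s\log A$. By data processing it is at least $0.65\log(1/\delta)-\log2\ge0.15\log(1/\delta)$, which gives the second.

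For the third, draw $H$ uniformly, and let $M_j$ count the samples equal to $e_j$. Removing $j$ from $H$ multiplies the likelihood of a sample by at least $A^{-M_j}$. Once the sample and $F$ are fixed, removing a given $j\in F$ is a bijection from $\{H:F\subseteq H\}$ to $\{H:F\setminus H=\{j\}\}$. Hence
\[
1\ge\sum_j\P\{F\setminus H=\{j\}\}\ge\E\Big[\one\{F\subseteq H\}\sum_{j\in F}A^{-M_j}\Big].
\]
The hypothesis gives $\E[\one\{F\subseteq H\}\abs F]\ge\frac34(\frac d2-\frac d8)=\frac{9d}{32}$. By Markov's inequality, the expected number of $j$ with $M_j>8s$ is at most $d/8$. The right-hand side above is therefore at least $\frac{5d}{32}A^{-8s}\ge\frac d7A^{-8s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For part 1, take $s=L/16$ and $A=4d\le D^2$. Suppose that a radius $r<\frac1{16}(sd/n)^{1/q}$ is achievable. Since $A^{1/p}\ge d^{1/q}$, both parts of Lemma~\ref{lem:flag} apply. Lemma~\ref{lem:test} then gives $L\le2.5s+2s/0.15<16s$, a contradiction. The claim follows because $16^{1/q}\le4$.

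For part 2, take $A=8r_0+4$ and $s=\log(D/\delta)/(30\log A)$, and again suppose $r<\frac1{16}(sd/n)^{1/q}$. Apply the first part of Lemma~\ref{lem:flag} with $(\alpha,r)$ and the second with $(0,r_0)$. Lemma~\ref{lem:test} gives
\[
\log(D/\delta)\le\log(d/7)+3\log(1/\delta)\le28\,s\log A,
\]
a contradiction. The claim follows because $16\sqrt{30}<90$.
\end{proof}

\subsection{Small Samples}

Let $n\le(1-\epsilon)d$, and put $d_1=d-n+1\ge\epsilon d$ and $\theta=256/(\alpha^2\epsilon^2nd)$. We construct noise on which every fixed weighted average fails. Independently for each $j\in[d_1]$:
\begin{enumerate}
\item Draw a level $l_j\in\{0,1,\dots\}$, equal to $l$ with probability $(1-2^{-\alpha})2^{-\alpha l}\ge\frac\alpha22^{-\alpha l}$. Set $\rho_j=\min\{1,\theta2^{pl_j}\}$.
\item Draw $\mathbf W_j\in\{-1,0,1\}^n$ with i.i.d.\ symmetric entries, each nonzero with probability $\rho_j$.
\end{enumerate}

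\begin{lemma}\label{lem:linear}
Fix $c\in\R^{d_1}$ and $a\in\R^n$ with $\sum_ia_i=1$. With probability at least $1/2$,
\[
\max_j\frac{\abs{c_j+\ip a{\mathbf W_j}}}{\rho_j^{1/p}}\ge\frac1{4n\theta^{1/p}} .
\]
\end{lemma}

\begin{proof}
Condition on the support of $\mathbf W_j$. If it contains $i$, then flipping the $i$th sign shows that $\abs{c_j+\ip a{\mathbf W_j}}\ge\abs{a_i}$ with probability at least $1/2$. When $\theta>1$, every entry is nonzero and $\max_i\abs{a_i}\ge1/n$, so we are done. Assume $\theta\le1$.

Let $n_l=\abs{\{i:\abs{a_i}\ge2^l/(4n)\}}$. Then $\sum_ln_l2^l\ge\sum_i(4n\abs{a_i}-1)\ge3n$. The index $j$ gives the claimed bound whenever $\abs{c_j+\ip a{\mathbf W_j}}\ge2^{l_j}/(4n)$. This event has probability at least
\[
\beta=\frac\alpha8\sum_{l\ge0}2^{-\alpha l}\min\{1,n_l\theta2^{pl}\}.
\]
If none of the minima equals $1$, then $\beta\ge\frac38\alpha\theta n\ge1/d_1$. Otherwise consider the first $l$ at which the minimum equals $1$. The $n_l$ are nonincreasing integers, so this $l$ is no larger than the first level with $\theta2^{pl}\ge1$. Hence $2^l\le2\theta^{-1/p}$, and
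\[
\beta\ge\frac\alpha{16}\theta^{\alpha/p}\ge\frac\alpha{16}\sqrt\theta\ge\frac1{\epsilon d}\ge\frac1{d_1}.
\]
By independence, some $j$ gives the bound with probability at least $1-1/e$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:small}]
Draw the levels as above, and independent vectors $b_j\sim\mathcal N(0,t^2I_n)$ for $j\in[d_1]$. Given these, let $\cD$ be the law of
\[
X=\big(G,\ (\ip{b_j}{(1,G)}+W_j)_{j\in[d_1]}\big)\in\R^{n-1}\times\R^{d_1}=\R^d .
\]
Here $G\sim\mathcal N(0,I_{n-1})$, each $W_j$ is distributed as an entry of $\mathbf W_j$, and all are independent. The affine function
\[
f_j(x)=x_{n-1+j}-\ip{b_j}{(1,x_1,\dots,x_{n-1})}
\]
satisfies $f_j(X)=W_j$ and $f_j(\mu)=0$. Its linear part $v_j$ therefore has $\sigma_\alpha(v_j)=\rho_j^{1/p}$ and $\ip{\hmu-\mu}{v_j}=f_j(\hmu)$.

Let $\mathbf G$ be the $n\times n$ matrix with rows $(1,G_i)$, which is almost surely invertible. The $n$ observed values of coordinate $n-1+j$ form the vector $\mathbf Gb_j'$, where $b_j'=b_j+\mathbf G^{-1}\mathbf W_j$. So the sample is a function of $(\mathbf G,b')$. Put $\hat g=(1,\hmu_1,\dots,\hmu_{n-1})$. Then
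\[
f_j(\hmu)=c_j+\ip a{\mathbf W_j},\qquad\text{where}\quad c_j=\hmu_{n-1+j}-\ip{b_j'}{\hat g},\quad \mathbf G^\top a=\hat g .
\]
Both $a$ and $c$ depend only on $(\mathbf G,b')$ and the estimator's own randomness. The first row of $\mathbf G^\top a=\hat g$ reads $\sum_ia_i=1$.

As $t\to\infty$, a fixed shift changes $\mathcal N(0,t^2I_n)$ by $o(1)$ in total variation. By dominated convergence, the joint law of all the variables is within $o(1)$ of one in which $(\mathbf G,b')$ is independent of $(l_j,\mathbf W_j)_j$. Lemma~\ref{lem:linear} now shows that, with probability at least $1/2-o(1)$, the relative error along some $v_j$ is at least
\[
\frac1{4n\theta^{1/p}}\ge\frac{\alpha^2\epsilon^2}{1024}\,d^{1/p}n^{-1/q}.
\]
For large $t$, this probability exceeds $1/4$ under some fixed realization of $\cD$.
\end{proof}

\appendix

\section{Auxiliary Results}\label{app:aux}

We use the operator monotonicity of the square root and three standard inequalities.

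\begin{theorem}[Rosenthal's inequality, in the form of \cite{Pin}]\label{thm:ros}
For $q\ge2$ and independent centered real random variables $\zeta_i$,
\[
\E\Big|\sum_i\zeta_i\Big|^q\le C^q\Big[\Big(q\sum_i\E\zeta_i^2\Big)^{q/2}+q^q\sum_i\E\abs{\zeta_i}^q\Big].
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 6.7]{BLM}}]\label{thm:blm}
Let $Z$ be a function of independent random variables, and let $Z_i$ be its infimum over the $i$th argument. If $\sum_i(Z-Z_i)^2\le V$ almost surely, then $\P\{Z>\E Z+t\}\le e^{-t^2/(2V)}$ for all $t>0$.
\end{theorem}

\begin{theorem}[Talagrand, Bousquet; see {\cite[Theorem 12.5]{BLM}}]\label{thm:tal}
Let $z$ be a sum of i.i.d.\ centered random vectors of Euclidean norm at most $b$, with $\E zz^\top\preceq VI$. For any norm $\norm\cdot_\star\le\norm\cdot$ and any $x>0$, with probability at least $1-e^{-x}$,
\[
\norm z_\star\le2\,\E\norm z_\star+\sqrt{2Vx}+2bx .
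\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $\mathbf Y$ have columns $Y_1,\dots,Y_m$, and define $\Phi(A)=\E\tr(ASA^\top)^{1/2}$, the expected nuclear norm of $A\mathbf Y$. This is finite because $\E\norm Y<\infty$. It is a norm on square matrices because the support of $Y$ spans the space. Hence $\Phi$ attains its minimum on $\{\det A=1\}$. Applying the minimizer to $Y$, we may assume that the minimum is at $I$.

For symmetric $H$ with $\tr H=0$, the function $t\mapsto\Phi(e^{tH})$ is then minimal at $0$. We have
\[
\tr(e^{tH}Se^{tH})^{1/2}=\tr(S^{1/2}e^{2tH}S^{1/2})^{1/2}.
\]
The matrix on the right is positive definite on the range of $S$ and vanishes on its kernel. The expression is therefore differentiable, with derivative $\tr(HS^{1/2})$ at $t=0$. It differs from $\tr S^{1/2}$ by at most $\norm{e^{tH}-I}_{\mathrm{op}}\tr S^{1/2}$, so we may differentiate under the expectation. This gives $\tr(H\,\E S^{1/2})=0$ for all such $H$. Hence $\E S^{1/2}$ is a positive multiple of $I$, and rescaling $Y$ finishes the proof.
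\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\widetilde S=\sum_{i\le m}\widetilde Y_i\widetilde Y_i^\top\preceq S$ and $\Lambda=\E\widetilde S$. Then $\E\widetilde S^{1/2}\preceq I$. Since $\norm{\widetilde Y}\le1$, expanding the square gives $\E\widetilde S^2\preceq\Lambda+\Lambda^2$. Let $u$ be a unit eigenvector for the top eigenvalue $\lambda$ of $\Lambda$. H\"older's inequality, applied to the expected spectral measure of $\widetilde S$ at $u$, yields
\[
\lambda\le\big(\E\,u^\top\widetilde S^{1/2}u\big)^{2/3}\big(\E\,u^\top\widetilde S^2u\big)^{1/3}\le(\lambda+\lambda^2)^{1/3}.
\]
So $\lambda\le2$. Taking traces gives $m\,\P\{\norm Y>1\}\le2D$.

If $y^\top(I+S)^{-1}y\le2$, then $yy^\top\preceq2(I+S)$. Taking square roots, with $u=y/\norm y$, we get $\norm y\,uu^\top\preceq\sqrt2(I+S^{1/2})$. Hence $\norm y\le\sqrt2(1+u^\top S^{1/2}u)$. The right-hand side has expectation $2\sqrt2<3$, and Markov's inequality applies.
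\end{proof}

\section{Pruning Step}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Consider one bucket, with partial sums $S^{(j)}=\sum_{i\le j}Y_iY_i^\top$. Define
\[
\pi_j=\P_Y\{YY^\top\not\preceq S^{(j)}\},\qquad I_j=\one\{Y_jY_j^\top\not\preceq S^{(j-1)}\},\qquad T=\sum_{m/2<j\le m}I_j .
\]

We first expose the bucket backwards. If $I_j=1$, then $Y_j^\top(S^{(j)})^+Y_j>1/2$. The numbers $Y_i^\top(S^{(j)})^+Y_i$ for $i\le j$ sum to at most $D$, so at most $2D$ of them exceed $1/2$. Condition on the multiset $\{Y_1,\dots,Y_j\}$ and on $Y_{j+1},\dots,Y_m$. This determines $I_{j+1},\dots,I_m$, and by exchangeability $I_j=1$ has conditional probability at most $2D/j\le4D/m$. Iterating gives $\E e^T\le e^{4(e-1)D}\le e^{8D}$.

Exposing the bucket forwards, we have $\E[e^{-I_j}\mid Y_1,\dots,Y_{j-1}]\le e^{-\pi_{j-1}/2}$. Therefore $\E\exp(\frac12\sum_{j>m/2}\pi_{j-1}-T)\le1$. Since $\pi_{j-1}\ge\pi_m$, it follows that $\E e^{m\pi_m/4-T}\le1$. By Cauchy--Schwarz,
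\[
\E e^{m\pi_m/8}\le e^{4D}.
\]

The $k$ buckets are independent, so with probability at least $1-e^{-Dk}$ their values of $\pi_m$ sum to at most $40Dk/m$. A point outside $K$ is rejected by more than $k/2$ buckets. On this event, then, $\P_Y\{Y\notin K\}\le80D/m\le1/4$. Given such buckets, Hoeffding's inequality bounds the probability of $\abs{\mathcal C}<N/2$ by $e^{-N/8}\le e^{-Dk}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
We dominate the vote by a Lipschitz version of it. Let
\[
h_b(y)=y^\top(I+S_b)^{-1}y,\qquad\chi(h)=\min\{1,(2-h)_+\},\qquad w(y)=\min\Big\{1,\Big(\frac4k\sum_b\chi(h_b(y))-1\Big)_+\Big\}.
\]
If $yy^\top\preceq S_b$ then $h_b(y)\le1$, so $w=1$ on $K$. If $w(y)>0$, then more than $k/4$ buckets have $h_b(y)\le2$. By Lemma~\ref{lem:basic} and independence, for $\norm y\ge3$,
\begin{equation}\label{eq:vote}
\P\{y\in K\}\le\E w(y)\le2^k(3/\norm y)^{k/4}=(48/\norm y)^{k/4}.
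\end{equation}
The expected number of survivors whose lift is longer than $\tau$ is thus at most
\[
N\,\P\{\norm Y>1\}\,(48/\tau)^{k/4}\le2Dk\,2^{-k/4}D^{-k/(32q)}\le5D^{1-k/(32q)}.
\]
This proves the first claim.

For the second, consider the following function of $Y_1,\dots,Y_N$:
\[
Z=m\,\E_Y\big[\norm Y^q\,w(Y)\,\one\{48<\norm Y\le\tau\}\big].
\]
When $\norm Y\le48$ we have $\max\{\norm Y^2,\norm Y^q\}\le48^q\norm{\widetilde Y}^2$. So the left-hand side of \eqref{eq:tails} is at most $2\cdot48^qD+Z$. By \eqref{eq:vote} and $k\ge4q$, we also have $\E Z\le2\cdot48^qD$.

It remains to show that $Z$ concentrates. It is nondecreasing in each $S_b$, so its infimum $Z_i$ over $Y_i$ is attained at $Y_i=0$. For $i\in\mathcal B_b$, put
\[
\Delta_i=(I+S_b-Y_iY_i^\top)^{-1}-(I+S_b)^{-1},\qquad\ell_i=h_b(Y_i)<1 .
\]
The matrix $\Delta_i$ has rank at most one and satisfies $0\preceq\Delta_i\preceq I$. Together with the Sherman--Morrison formula, this gives
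\[
\tr\Delta_i\le\min\{1,\ell_i/(1-\ell_i)\}\le2\ell_i .
\]
The $\ell_i$ of one bucket sum to at most $D$, so $\sum_{i\le N}(\tr\Delta_i)^2\le2Dk$. Setting $Y_i=0$ lowers $w(y)$ by at most $\frac4ky^\top\Delta_iy$. Hence, by Lemma~\ref{lem:basic},
\[
0\le Z-Z_i\le\frac{4\tau^{q+2}}k\,m\,\E_Y\big[\widetilde Y^\top\Delta_i\widetilde Y\big]\le\frac{8\tau^{2q}}k\tr\Delta_i .
\]
Thus $\sum_i(Z-Z_i)^2\le128\cdot96^{4q}D^{3/2}/k$. Theorem~\ref{thm:blm} with $t=16\cdot96^{2q}D$ shows that $Z\le C^qD$ except with probability $e^{-k\sqrt D}\le D^{-k}$.
\end{proof}

\section{Averaging Step}\label{app:avg}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
All expectations are conditional on the buckets. Write $U=R\widetilde U$ with $R=\max\{1,\norm U\}\le\tau$, and let
\[
M=m\,\E\big[R^q\,\widetilde U\widetilde U^\top\big].
\]
By \eqref{eq:tails}, $\tr M\le C^qD$. By Lemma~\ref{lem:basic}, $m\,\E[\widetilde U\widetilde U^\top]\preceq2I$.

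Fix $\xi$ with $\norm\xi\le1$. The measure with density $m\ip{\widetilde U}\xi^2$ has mass at most $2$. H\"older's inequality for this measure, and the bound $\abs{\ip{\widetilde U}\xi}\le1$, give respectively
\[
\big(m\,\E\ip U\xi^2\big)^{q/2}\le2^{q/2}\,\xi^\top M\xi,\qquad m\,\E\abs{\ip U\xi}^q\le\xi^\top M\xi .
\]
The vector $z$ is a sum of $km$ centered terms, each scaled by $1/k$. Theorem~\ref{thm:ros} and $k\ge q$ therefore give
\[
\E\abs{\ip z\xi}^q\le C^q\big[(q/k)^{q/2}+q^qk^{1-q}\big]\,\xi^\top M\xi\le C^q\,\xi^\top M\xi .
\]
Consequently $\E\sum_i\abs{\ip z{\xi_i}}^q\le C^q\tr M$ for every fixed family with $\sum_i\xi_i\xi_i^\top\preceq I$. The quantity $\norm z_\star^q$ is a mixture of such sums with total weight at most one. Hence $\E\norm z_\star\le CD^{1/q}$.

Finally, apply Theorem~\ref{thm:tal} with $b=2\tau/k$, $V=2\tau^2/k$ and $x=ku$, where $u=(\log D)/q$. Since $\tau=96e^{u/8}$, with probability at least $1-D^{-k/q}$ we have
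\[
\norm z_\star\le CD^{1/q}+Ce^{u/8}(\sqrt u+u)\le CD^{1/q}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:ub} and~\ref{thm:free}}\label{app:main}

Take $q=(1+\alpha)/\alpha$ for Theorem~\ref{thm:ub} and $q=3\log D$ for Theorem~\ref{thm:free}. In both cases $q\ge2$. Run Algorithm~\ref{alg} with $k=\lceil160\,qL\rceil$. The hypotheses on $n$ ensure that $m\ge320D$ and $D/m\le8dk/n$. The conclusions of Lemmas~\ref{lem:mass}, \ref{lem:tails} and~\ref{lem:noise} all hold except with probability
\[
9D^{1-k/(32q)}\le9D(\delta/D)^5\le\delta .
\]
Fix data for which they hold. Lemmas~\ref{lem:basic} and~\ref{lem:mass} give $\P_Y\{Y\notin K'\}\le82D/m$.

Suppose that a function $\psi$ satisfies $z/m=\E_Y[\psi(Y)Y]$. Every survivor has its lift in $K'$, so
\[
\frac1N\sum_{i\in\mathcal C}Y_i=\E_YU+\frac zm=\E_Y\big[(\one\{Y\in K'\}+\psi(Y))\,Y\big].
\]
The vector $X-\mu$ is a linear function of $Y$ and has mean zero. It follows that
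\begin{equation}\label{eq:phi}
\hmu-\mu=\E_X[\phi(X)(X-\mu)],\qquad\phi(X)=\frac N{\abs{\mathcal C}}\big(\psi(Y)-\one\{Y\notin K'\}\big),\qquad\frac N{\abs{\mathcal C}}\le2 .
\end{equation}
It remains to choose $\psi$. In what follows, $S$, $Y_1$ and the $\xi_i$ belong to the auxiliary bucket.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By \eqref{eq:rep} we may take $\psi(y)=\E[\ip{\xi_1}z\mid Y_1=y]$. Jensen's inequality and exchangeability give $\E\abs\psi^q\le3\norm z_\star^q/m\le C^qD/m$. Since $q^{1/q}\le2$,
\[
(\E\abs\phi^q)^{1/q}\le C(dk/n)^{1/q}\le C(dL/n)^{1/q}.
\]
The exponents $q$ and $1+\alpha$ are conjugate, so the theorem follows from \eqref{eq:phi} and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Now $D^{1/q}=e^{1/3}$, so $\norm z_\star\le C_1$ for a universal constant $C_1$. Each coordinate of $z$ is at most $3^{1/q}C_1$ in absolute value, and hence $\norm z\le2C_1\sqrt D$. Let $B$ be the event that $\max_i\abs{\ip{\xi_i}z}>eC_1$. It is invariant under permutations of the auxiliary bucket. By the definition of $\norm\cdot_\star$,
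\[
\E\big[\tr S^{1/2}\,\one_B\big]\le\frac{3D\norm z_\star^q}{(eC_1)^q}\le3D^{-2}.
\]
The vector $z'=\E[S^{1/2}\one_B]z$ therefore has $\norm{z'}\le3C_1$. Using $\E S^{1/2}=I$ twice, we obtain
\[
\frac zm=\frac1m\Big(\E[S^{1/2}\one_{B^c}]z+\E[S^{1/2}]z'\Big)=\E\Big[Y_1\big(\ip{\xi_1}z\one_{B^c}+\ip{\xi_1}{z'}\big)\Big].
\]
Let $\psi$ be the conditional expectation, given $Y_1$, of the weight in parentheses. Since $\norm{\xi_1}\le1$ and $m\,\E[\xi_1\xi_1^\top]\preceq I$,
\[
\abs\psi\le(e+3)C_1,\qquad(\E\psi^2)^{1/2}\le\frac{\norm z+\norm{z'}}{\sqrt m}\le C\sqrt{\frac Dm}.
\]
As $k=\lceil480\log(D/\delta)\rceil$, equation \eqref{eq:phi} gives the stated bounds on $\phi$. The final assertion follows from H\"older's inequality and the bound $\norm\phi_{L_{q'}}\le\norm\phi_{L_\infty}^{1-2/q'}\norm\phi_{L_2}^{2/q'}$, valid for all $q'\in[2,\infty]$.
\end{proof}

\section{Upper Bound for the Empirical Mean}

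We prove the upper bound in Theorem~\ref{thm:small}. Let $p=1+\alpha$. The variables $\ip{X-\mu}v$ with $\sigma_\alpha(v)<\infty$ form a subspace of $L_p$ of some dimension $d'\le d$. Almost surely, the empirical mean has no error in any direction with $\sigma_\alpha(v)=0$, so we may assume $d'\ge1$.

By Lewis's theorem \cite{Lewis}, this subspace has a basis $f=(f_1,\dots,f_{d'})$ such that $\E[\norm f^{p-2}ff^\top]=I$, where the integrand is zero when $f=0$. Taking traces gives $\E\norm f^p=d'$. For every unit vector $u$,
\[
\E\abs{\ip fu}^p\ge\E\big[\norm f^{p-2}\ip fu^2\big]=1.
\]
The empirical mean is therefore $(\alpha,\norm{\bar f})$-accurate, where $\bar f=\frac1n\sum_if(X_i)$. Since $f$ is centered, symmetrization and $p\le2$ give
\[
\E\norm{\bar f}^p\le\frac{2^p}{n^p}\,\E\Big(\sum_i\norm{f(X_i)}^2\Big)^{p/2}\le\frac{2^pd}{n^{\alpha}} .
\]
By Markov's inequality, $\norm{\bar f}\le8\,d^{1/p}n^{-\alpha/p}$ with probability at least $3/4$. \qed

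\end{document}
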